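# Stein Boltzmann Sampling with a Wide Kernel: Reaching the NP-Hardness Threshold for Symmetric Double-Well Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove polynomial-time global optimization guarantees for Stein Boltzmann Sampling (SBS), with finitely many particles and discrete steps. The kernel is Gaussian, with a polynomially large bandwidth. The particles either start in mirrored pairs and run at a fixed temperature, or start independently and are cooled linearly. For even objectives whose fourth derivative is positive semidefinite, bounded and nondegenerate, we show that the particles solve a convex program over covariance matrices. For symmetric coupled double wells, whose minimum is $f^*\le0$, the best particle then has value at most $f^*/3+\varepsilon$ with high probability. The cost is polynomial in the dimension $d$, the conditioning and $1/\varepsilon$. By a known hardness theorem, no polynomial-time algorithm improves the constant $1/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When the semidefinite relaxation is tight with quadratic growth, SBS reaches $f^*+\varepsilon$. Finally, we construct such tight instances on which Langevin simulated annealing, from a uniform start, does not pass $(1/9+\varepsilon)f^*$ for a time exponential in $d/\Theta$. This holds for every deterministic temperature schedule bounded by $\Theta$.

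## 1 Introduction

We ask how good a point a particle method can find in polynomial time, when the objective may have exponentially many local minima. Serré, Kalogeratos and Vayatis [19] proposed *Stein Boltzmann Sampling* (SBS), which applies *Stein Variational Gradient Descent* (SVGD) [15] to the Boltzmann distribution of the objective and returns the best particle. In their experiments, SBS does much better than a Langevin method. Their theory concerns infinitely many particles in continuous time, and gives no rate. It therefore leaves open what SBS achieves with a finite budget, and whether the interaction between the particles helps.

In this work, we answer both questions for a wide kernel and for the *double-well energies*
$$f(x)=\frac14\sum_k(a_k^\top x)^4-\frac12x^\top Jx.\tag{1}$$
Here, the finitely many vectors $a_k$ span $\mathbb R^d$, and $J$ is symmetric. This class contains the soft-spin Ising models without external field and the least-squares objectives of real phase retrieval. As $f(0)=0$, the minimum $f^*$ is nonpositive. A point $x$ *achieves the ratio* $\rho$ if $f(x)\le\rho f^*$. Up to arbitrarily small errors, we obtain the following picture.

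| Method | Worst-case ratio | Tight instances |
|---|---|---|
| Langevin annealing, bounded deterministic schedule, subexponential time | at most $1/9$ | can be as low as $1/9$ |
| Wide-kernel SBS, polynomial budget | at least $1/3$ | $1$ |
| Any polynomial-time algorithm, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | at most $1/3$ | |

The main finite-particle bounds for SVGD control the kernelized Stein discrepancy [20, 3, 18]. Other recent results concern propagation of chaos [2] and mean-field convergence near the target [5]. These results give no approximation ratio, since a measure concentrated in one spurious well can have a very small discrepancy [22]. Guarantees for Gaussian smoothing methods assume a favorable landscape around a dominant minimizer [9, 23]. Simulated annealing converges under logarithmic cooling [11], and time lower bounds for it or for Langevin dynamics are known on other problems [4, 10]. To our knowledge, no worst-case approximation ratio on an NP-hard class was known for SVGD.

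We build on two lines of work. First, SVGD with a bilinear kernel moves the particles by affine maps and performs Gaussian variational inference [16, 17]. The quantitative global guarantees of [17, 13] for this problem concern log-concave targets. Second, Kindler, Naor and Schechtman [12] introduced a convex relaxation of the $\ell_p$ Grothendieck problem, in the spirit of [7]. Guruswami, Raghavendra, Saket and Wu [8] proved the sharp hardness of this problem. They also showed that Gaussian rounding matches it, as did Naor and Schechtman independently (see [8]). The constant $1/3$ is the case $p=4$ of their work. Our contribution is that the SBS iteration attains it from evaluations of $\nabla f$, without being given the relaxation or a rounding rule.

Sec. 2 specifies the algorithm. Sec. 3 gives its guarantee on a class that also contains non-polynomial functions, and applies it to (1). Sec. 4 gives the lower bound for annealing. The main proofs are in the appendix.

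**Notations.** We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For symmetric matrices $S,S'$, let $D^4f(x)[S,S']=\sum\partial_{ijkl}f(x)S_{ij}S'_{kl}$. Let $\mathbb B$ be the centered ball of radius $\sqrt{d+2}$, and let $Z$ be uniform on $\mathbb B$. Its covariance is $I$. The average over the particles is denoted by $\operatorname{avg}$.

## 2 Stein Boltzmann Sampling with a wide kernel

**Particles.** Let $k_\sigma(x,y)=\exp(-|x-y|^2/2\sigma^2)$. At temperature $\theta_n$, the $N$ particles move according to
$$x^i_{n+1}=x^i_n+\frac hN\sum_{j=1}^Nk_\sigma(x^i_n,x^j_n)\Big(-\nabla f(x^j_n)+\theta_n\frac{x^i_n-x^j_n}{\sigma^2}\Big)+e^i_n.\tag{2}$$
For $e^i_n=0$, this is the update of [19, Alg. 1] with Boltzmann parameter $\kappa=1/\theta_n$ and step size $h\theta_n$. The terms $e^i_n$ account for numerical errors.

**Parameters.** The inputs are a conditioning bound $L\ge1$, a final temperature $\theta\in(0,1]$ and an integer $M$. We set
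$$h=M^{-1},\qquad\sigma=M^2,\qquad\bar n=M^6,\qquad N=2M^{10},$$
and we allow arbitrary errors with $|e^i_n|\le M^{-8}$. We also set
$$s=2000L^4d^2,\qquad U=16Lds,\qquad R=1+\sqrt{U(d+2)}.$$

> **Algorithm 1: Wide-kernel SBS**
>
> 1. Choose one of two variants.
>    - *Fixed temperature.* Draw $Z_1,\dots,Z_{N/2}$ independently and uniformly in $\mathbb B$, and let $Z_{i+N/2}=-Z_i$. Set $x^i_0=Z_i$ and $\theta_n=\theta$. Update the first half of the particles and reflect them, so that $e^{i+N/2}_n=-e^i_n$.
>    - *Cooling.* Draw $Z_1,\dots,Z_N$ independently and uniformly in $\mathbb B$. Set $x^i_0=\sqrt s\,Z_i$ and $\theta_n=s^2-(s^2-\theta)n/\bar n$.
> 2. Apply (2) for $n=0,\dots,\bar n-1$.
> 3. Return a final particle $\hat x$ with the smallest value of $f$.

Temperature schedules for SVGD were proposed in [6], and for SBS in [19].

**The averaged objective.** For $\Sigma\succeq0$, let
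$$F(\Sigma)=\mathbb E f(\Sigma^{1/2}Z).$$
This is the mean of $f$ over the centered ellipsoid of covariance $\Sigma$. For a temperature $\vartheta>0$ and $\Sigma\succ0$, let
$$G_\vartheta(\Sigma)=F(\Sigma)-\frac\vartheta2\log\det\Sigma.$$

## 3 Theory of wide-kernel SBS

**Assumptions.** We use a fourth-order counterpart of smoothness and strong convexity.

**Assumption 3.1.** The function $f\in C^4(\mathbb R^d)$ is even, with $f(0)=0$ and $\|\nabla^2f(0)\|\le L$. For every $x$, every symmetric matrix $S$ and every unit vector $u$,
$$D^4f(x)[S,S]\ge0\qquad\text{and}\qquad L^{-1}\le D^4f(x)[uu^\top,uu^\top]\le L.$$

The Hessian at the origin may have any signature. For instance, $\frac14\sum_ix_i^4-\frac12|x|^2$ satisfies the assumption with $L=6d$, and has $2^d$ local minimizers. Nevertheless, $F$ is convex, and $G_\vartheta$ has a unique minimizer $\Sigma(\vartheta)$ (Sec. A).

**Convergence.** The particles find the ellipsoid of covariance $\Sigma(\theta)$.

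**Theorem 3.2.** *There is a universal constant $C$ with the following property. Suppose that Assumption 3.1 holds and that $M\ge(2dL/\theta)^C$. Let $\psi:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. For both variants of Algorithm 1, the following holds with probability at least $1-e^{-M}$.*

1. *Every particle stays in the centered ball of radius $R$.*
2. $f(\hat x)\le\operatorname{avg}f(x^i_{\bar n})\le\min_{\Sigma\succeq0}F(\Sigma)+d\theta$.
3. $\big|\operatorname{avg}\psi(x^i_{\bar n})-\mathbb E\,\psi(\Sigma(\theta)^{1/2}Z)\big|\le M^{-1/4}$.

The proof is in Sec. B.

### Application to double-well energies

We say that the energy (1) has *conditioning* $L$ if $\|J\|\le L$ and $L^{-1}\le6\sum_k(a_k^\top u)^4\le L$ for all unit vectors $u$. It then satisfies Assumption 3.1, because $D^4f[S,S]=6\sum_k(a_k^\top Sa_k)^2$. Its semidefinite relaxation is
$$P(S)=\frac14\sum_k(a_k^\top Sa_k)^2-\frac12\operatorname{tr}(JS),\qquad S\succeq0,$$
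so that $P(xx^\top)=f(x)$. We call $f$ *$L$-tight* if it has conditioning $L$ and a global minimizer $x^*$ such that
$$\|S-x^*x^{*\top}\|_F^2\le L\,(P(S)-f^*)\quad\text{whenever }S\succeq0\text{ and }P(S)\le f^*+1.\tag{3}$$
Finally, let $\mathcal C$ be the class of the energies $\frac14\sum_ix_i^4-\frac12x^\top Jx$, where $J$ is rational, has a zero diagonal, and satisfies $\max_{ij}|J_{ij}|=1$.

**Theorem 3.3.** *Let $f$ be a double-well energy with conditioning $L$, and let $\varepsilon\in(0,1)$. Run either variant of Algorithm 1 with $M=\lceil(2dL/\theta)^C\rceil$. Each bound on $f(\hat x)$ below holds with probability at least $1-e^{-M}$.*

1. *If $\theta=\varepsilon/d$, then $f(\hat x)\le f^*/3+\varepsilon$.*
2. *If $f\in\mathcal C$, $L=6d$ and $\theta=1/(3d(d+2))$, then $f(\hat x)\le f^*/3$. Conversely, let $\rho>1/3$ be fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the ratio $\rho$ with probability $2/3$ on every $f\in\mathcal C$.*
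3. *There is a universal constant $C'$ such that, if $f$ is $L$-tight and $\theta=(\varepsilon/2dL)^{C'}$, then $f(\hat x)\le f^*+\varepsilon$.*

The proof is in Sec. C. In each case, the numbers of particles and of iterations are polynomial in $d$, $L$ and $1/\varepsilon$.

**Limitations.** The objective must be even. The bandwidth is much larger than the cloud of particles, unlike the choice $\sigma=1/N^2$ of [19]. We analyze the plain update, without the Adam optimizer used in their experiments. Our polynomials have large degrees, so the parameters above are not practical recommendations.

**Implementation.** The errors $e^i_n$ cover finite differences and arithmetic with $O(\log M)$ bits. The results also hold for the boundary-vanishing kernels $w(x)w(y)k_\sigma(x,y)$ of [19], provided that $w=1$ on a neighborhood of the ball of radius $R$. Indeed, by the first item of Theorem 3.2, the iterates are then unchanged.

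## 4 Comparison with Simulated Annealing

**Local minimizers.** Every local minimizer $y$ of (1) achieves the ratio $1/9$. To see this, let $q(x)=\sum_k(a_k^\top x)^4$. At every critical point, $q(x)=x^\top Jx$ and $f(x)=-q(x)/4$. Testing $\nabla^2f(y)\succeq0$ on a global minimizer $x^*$ gives
$$q(x^*)\le3\sum_k(a_k^\top y)^2(a_k^\top x^*)^2\le3\sqrt{q(y)q(x^*)}.$$
Thus, $q(y)\ge q(x^*)/9$.

**Annealing.** In the worst case, thermal noise does not improve this ratio. Consider Langevin annealing,
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\theta(t)}\,dB_t,\tag{4}$$
where $B$ is a Brownian motion independent of $X_0$.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, there are constants $c_\varepsilon,C_\varepsilon>0$ and, for infinitely many $d$, a $(C_\varepsilon d)$-tight double-well energy $f$ on $\mathbb R^d$ with the following property. Let $\Theta\ge3$, and let $\theta:[0,\infty)\to[0,\Theta]$ be deterministic and measurable. Let $X_0$ be uniform on a centered ball whose squared radius lies in $[d,\Theta d]$. Then, for every $t\ge0$,*
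$$\mathbb P\Big(\min_{r\le t}f(X_r)\le\big(\tfrac19+\varepsilon\big)f^*\Big)\le C_\varepsilon(1+t)\,e^{-c_\varepsilon d/\Theta}.$$

The proof is in Sec. D. The schedule may be non-monotone, and it may be tuned to $f$. For fixed $\Theta$, a union bound also rules out a subexponential number of restarts. The case $\theta\equiv0$ is the gradient flow.

On these instances, fixed-temperature SBS reaches $f^*+\varepsilon$ in polynomial time by Theorem 3.3. Its initial distribution and its temperature both lie in the range covered by Theorem 4.1.

## 5 Discussion

**Link with interior-point methods.** With a wide kernel, attraction decreases $F$, and repulsion acts as the barrier $-\log\det\Sigma$. The temperature is the barrier parameter, and $\vartheta\mapsto\Sigma(\vartheta)$ is a central path. The particles represent the semidefinite variable through their covariance, and each of them is a randomized rounding of it. Log-determinant relaxations of the entropy appear in [21], and Gaussian rounding is used for variational inference in [14]. A different link between annealing and central paths, for convex problems, is in [1].

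**Role of the bandwidth.** As $\sigma\to0$ with distinct particles, (2) becomes $N$ independent gradient descents, whose continuous-time version fails by Theorem 4.1. With our bandwidth, the final cloud approximates the uniform law on an ellipsoid. The guarantee therefore does not rely on sampling the Boltzmann distribution accurately.

## 6 Conclusion

On symmetric double-well energies of polynomial conditioning, wide-kernel SBS attains the best ratio possible in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It also solves instances on which Langevin annealing with any bounded deterministic schedule needs exponential time. We do not know whether a bandwidth comparable to the diameter of the cloud suffices, nor which ratio SBS achieves with an external field.

---

## A The averaged objective

### A.1 Setting

In Secs. A and B, Assumption 3.1 holds. The symbol $\Pi$ denotes a number $(2dL/\theta)^c$, where the universal exponent $c$ may change from line to line. It never depends on $M$ or on the iteration. We write $O(a)$ for a quantity of norm at most $\Pi a$. Only finitely many exponents occur. We choose $C\ge4$ so large that every $\Pi$ is at most $M^{1/10}$.

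As $f$ is even, $\nabla f(0)=0$ and $D^3f(0)=0$. By polarization, $D^4f$ is bounded by a universal multiple of $L$. Thus, $f$ and its derivatives up to order four are $O(1)$ on the ball of radius $R+1$. Taylor's formula also gives
$$f(x)\ge\frac{|x|^4}{24L}-\frac L2|x|^2.\tag{5}$$
For unit vectors $u,v$, we have
$$0\le D^4f(x)[uu^\top,vv^\top]\le L.\tag{6}$$
Indeed, by symmetry of the derivatives, this quantity equals $D^4f(x)[S,S]$ for $S=(uv^\top+vu^\top)/2$. The upper bound is the Cauchy–Schwarz inequality for the nonnegative form $D^4f(x)$.

### A.2 Convexity

Let $q_0$ be the density of $Z$, and let $q_j(z)=q_0(z)(d+2-|z|^2)^j/(2^jj!)$ for $j=1,2$. The functions $q_1,q_2$ are Lipschitz, and $\nabla q_{j+1}=-zq_j$ almost everywhere. From $\mathbb E|Z|^2=d$ and $\mathbb E|Z|^4=d(d+2)^2/(d+4)$, we obtain
$$\int q_1=1,\qquad\int q_2=\frac{d+2}{d+4}\in[1/2,1].$$
Let $\langle g\rangle_j(\Sigma)=\int g(Az)q_j(z)\,dz$, where $A$ is a square matrix with $AA^\top=\Sigma$. By rotation invariance, this does not depend on the choice of $A$. Thus, $F=\langle f\rangle_0$. We set $H=\langle\nabla^2f\rangle_1$.

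**Lemma A.1.** *On the positive definite matrices, the following holds.*

1. *$\langle\nabla f(x)x^\top\rangle_0(\Sigma)=H(\Sigma)\Sigma$ and $\nabla F=H/2$. Moreover, $F$ is convex.*
2. *$\|H(\Sigma)-H(\Sigma')\|\le Ld\,\|\Sigma-\Sigma'\|$ and $\|H(\Sigma)\|\le L(1+\operatorname{tr}\Sigma)$.*
3. *If $|u|=1$, $\lambda\ge0$ and $\Sigma\succeq\lambda uu^\top$, then $u^\top H(\Sigma)u\ge\lambda/(4L)-L$.*
4. *$\langle\nabla^2f\rangle_0(\Sigma)\succeq H(\Sigma)$.*

*Proof.* Let $g\in C^2$ and $j\in\{0,1\}$. Integration by parts gives
$$\int\nabla g(Az)z^\top q_j(z)\,dz=\langle\nabla^2g\rangle_{j+1}A.$$
Multiplying by $A^\top$ gives the first identity. Along a smooth curve $A_r$, the same formula gives $\frac d{dr}\langle g\rangle_j=\frac12\operatorname{tr}(\langle\nabla^2g\rangle_{j+1}\dot\Sigma_r)$. We apply this to $f$, and then to the entries of $\nabla^2f$. We obtain $\nabla F=H/2$ and
$$D^2F(\Sigma)[S,S']=\tfrac14\big\langle D^4f[S,S']\big\rangle_2(\Sigma).$$
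This proves (1). With (6) and the spectral decomposition of $\Sigma-\Sigma'$, it also gives the Lipschitz bound.

Integrating along $r\mapsto r\Sigma$, we have
$$u^\top H(\Sigma)u=u^\top\nabla^2f(0)u+\frac12\int_0^1\big\langle D^4f[uu^\top,\Sigma]\big\rangle_2(r\Sigma)\,dr.$$
If $\Sigma\succeq\lambda uu^\top$, then (6) gives $\lambda/L\le D^4f[uu^\top,\Sigma]\le L\operatorname{tr}\Sigma$. This completes (2) and proves (3).

Finally, for every $z$, the function $r\mapsto u^\top\nabla^2f(rAz)u$ is even, and convex by (6). Thus, it is nondecreasing on $[0,\infty)$. The radial function $q_0-q_1$ has integral zero. It is nonpositive for $|z|^2\le d$ and nonnegative elsewhere. Integrating along each ray gives (4). ∎

### A.3 The central path

For $\vartheta\in[\theta,s^2]$, let
$$\Gamma_\vartheta(\Sigma)=H(\Sigma)-\vartheta\Sigma^{-1}=2\nabla G_\vartheta(\Sigma),$$
$$\mathcal K_\vartheta=\{\Sigma\succ0:\ \operatorname{tr}\Sigma\le U,\ \ \vartheta\operatorname{tr}\Sigma^{-1}\le6dLU\}.$$
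These sets are convex and contained in $\mathcal K_\theta$. On $\mathcal K_\theta$, the eigenvalues lie in $[1/\Pi,U]$.

**Lemma A.2.** *Let $\vartheta\in[\theta,s^2]$, $\Sigma\succ0$ and $\Gamma=\Gamma_\vartheta(\Sigma)$.*

1. *If $\operatorname{tr}\Sigma\ge U/2$, then $\operatorname{tr}(\Gamma\Sigma^2)\ge1$.*
2. *If $\operatorname{tr}\Sigma\le U$ and $\vartheta\operatorname{tr}\Sigma^{-1}\ge3dLU$, then $\operatorname{tr}\Gamma\le-1$.*
3. *If $\vartheta\ge s^2/2$ and $\Sigma\in\mathcal K_\vartheta$, then $H(\Sigma)\succeq I$.*
4. *$G_\vartheta$ has a unique minimizer $\Sigma(\vartheta)$. It lies in $\mathcal K_\vartheta$, and*
$$H(\Sigma(\vartheta))\succeq(\theta/U)I,\qquad F(\Sigma(\vartheta))\le\min F+d\vartheta/2.$$
5. *If $\Sigma\in\mathcal K_\theta$ and $D=G_\vartheta(\Sigma)-\min G_\vartheta$, then $\|\Sigma-\Sigma(\vartheta)\|_F^2\le\Pi D$ and $D\le\Pi\|\Gamma\Sigma\|_F^2$.*

*Proof.* Let $T=\operatorname{tr}\Sigma$. Applying Lemma A.1(3) to the eigenvectors of $\Sigma$, we obtain
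$$\operatorname{tr}(\Gamma\Sigma^2)\ge\frac{T^3}{4Ld^2}-LT^2-s^2T.$$
If $T\ge8Lds$, the first term is at least $2LT^2$, and at least $16s^2T$. The right-hand side is then at least $7s^2T\ge1$, which gives (1).

In the setting of (2), we have $\operatorname{tr}\Gamma\le dL(1+U)-3dLU\le-1$.

In the setting of (3), the smallest eigenvalue of $\Sigma$ is at least $s^2/(12dLU)=s/(192L^2d^2)\ge8L^2$. Lemma A.1(3) gives $H(\Sigma)\succeq LI$.

By (5) and Jensen's inequality, $F(\Sigma)\ge T^2/(24L)-LT/2$. Thus, the strictly convex function $G_\vartheta$ has a unique minimizer, at which $\Gamma=0$. By (1) and (2), this minimizer lies in $\mathcal K_\vartheta$. Hence, $H(\Sigma(\vartheta))=\vartheta\Sigma(\vartheta)^{-1}\succeq(\theta/U)I$. For every $\Sigma'\succeq0$, the convexity and the continuity of $F$ give
$$F(\Sigma(\vartheta))-F(\Sigma')\le\frac\vartheta2\operatorname{tr}\big(\Sigma(\vartheta)^{-1}(\Sigma(\vartheta)-\Sigma')\big)\le\frac{d\vartheta}2.$$
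This proves (4).

On $\mathcal K_\theta$, the logarithmic term makes $G_\vartheta$ strongly convex, with modulus $\theta/(2U^2)$. As $\|\Gamma\|_F\le\|\Sigma^{-1}\|\,\|\Gamma\Sigma\|_F$, this gives (5). ∎

## B The particle system

### B.1 Strategy of the proof

A comparison with the mean-field dynamics through Grönwall's inequality would lose a factor exponential in the running time. We avoid this loss by following the particles in a moving affine frame. The affine part of the update is absorbed exactly by the frame, so that the remaining errors only add up.

The frame has a linear part and a center. The linear part performs a preconditioned descent of $G_{\theta_n}$. The center moves much faster, and it could fall into a single well. Mirroring prevents this in the first variant. In the second one, we show that the averaged Hessian stays positive definite. This holds at first because the cloud is large, and later because it is close to the central path.

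### B.2 The initial sample

**Lemma B.1.** *With probability at least $1-e^{-M}$, we have*
$$\big|\operatorname{avg}g(AZ_i)-\mathbb Eg(AZ)\big|\le M^{-4}$$
*for all $A$ with $\|A\|^2\le U$, and all $g$ among $f$, $\psi$ and the entries of $\nabla f$, $\nabla f(x)x^\top$ and $\nabla^2f$.*

*Proof.* We may assume that $\psi(0)=0$. For $z\in\mathbb B$, each map $A\mapsto g(Az)$ is then bounded by $\Pi$ and $\Pi$-Lipschitz. It suffices to prove the bound $M^{-4}/2$ on a net of at most $(\Pi M^4)^{d^2}$ matrices.

In both variants, the average is a mean of $M^{10}$ independent terms, obtained by grouping $i$ with $i+N/2$. Each term has expectation $\mathbb Eg(AZ)$. By Hoeffding's inequality and a union bound, the failure probability is at most $\Pi(\Pi M^4)^{d^2}e^{-M^2/\Pi}\le e^{-M}$. ∎

From now on, we work on this event. The rest of the argument is deterministic.

### B.3 Proof of Theorem 3.2

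**The moving frame.** Let $\eta=h/\sigma^2=M^{-5}$, and define
$$g_n=\operatorname{avg}\nabla f(x^i_n),\qquad V_n=\theta_nI-\operatorname{avg}\nabla f(x^i_n)(x^i_n)^\top,$$
$$c_n=-hg_n+\eta\operatorname{avg}\big(\tfrac12|x^i_n|^2\nabla f(x^i_n)-\theta_nx^i_n\big).$$
Let $b_0=0$. Let $A_0=I$ in the first variant, and $A_0=\sqrt s\,I$ in the second one. We set
$$A_{n+1}=(I+\eta V_n)A_n,\qquad b_{n+1}=(I+\eta V_n)b_n+c_n.$$
As long as $A_n$ is invertible, we define $z^i_n$ by $x^i_n=b_n+A_nz^i_n$. We also set
$$\Sigma_n=A_nA_n^\top,\qquad\Gamma_n=\Gamma_{\theta_n}(\Sigma_n),\qquad D_n=G_{\theta_n}(\Sigma_n)-\min G_{\theta_n}.$$

We prove the following statements by induction on $n\le\bar n$.

- **(H1)** $\Sigma_n\in\mathcal K_{\theta_n}$.
- **(H2)** $D_n\le M^{1/10}(1-\eta M^{-1/10})^n+M^{-4/5}$.
- **(H3)** $|z^i_n-Z_i|\le nM^{-7}$ for every $i$.
- **(H4)** $|g_n|\le M^{-3}$ and $|b_n|\le M^{-1/2}$.

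At $n=0$, (H1) and (H3) follow from the definitions, and (H2) from $D_0\le\Pi$. Lemma B.1 gives (H4), because $\nabla f$ is odd.

Assume that the four statements hold at step $n$. Then, $|x^i_n|\le R$ for every $i$. Moreover, if $n\ge\bar n/2$, then $n\eta\ge M/2$, so that $D_n\le2M^{-4/5}$. By Lemma A.2(5),
$$\Sigma_n=\Sigma(\theta_n)+O(M^{-2/5})\qquad\text{if }n\ge\bar n/2.\tag{7}$$

**The center.** We first show that $b_n=O(M^{-1})$. In the first variant, the configuration is symmetric at every step, so that $g_n=c_n=b_n=0$.

In the second variant, let $\mu=\theta/(4U)$. We have $H(\Sigma_n)\succeq2\mu I$. For $n\le\bar n/2$, this follows from $\theta_n\ge s^2/2$ and Lemma A.2(3). For $n\ge\bar n/2$, it follows from (7), Lemma A.2(4) and Lemma A.1(2).

By (H3), (H4) and Lemma B.1, the two matrices
$$\tilde H_n=\operatorname{avg}\nabla^2f(A_nZ_i),\qquad\hat H_n=\operatorname{avg}\nabla^2f(x^i_n)$$
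equal $\langle\nabla^2f\rangle_0(\Sigma_n)+O(M^{-1/2})$. By Lemma A.1(4), both are at least $\mu I$. Taylor's formula gives
$$g_n=\operatorname{avg}\nabla f(A_nZ_i)+\tilde H_nb_n+O(|b_n|^2+M^{-1}).$$
The first term on the right is $O(M^{-4})$. With (H4), we obtain $\mu|b_n|\le\Pi M^{-1}+\Pi M^{-1/2}|b_n|$, so that $b_n=O(M^{-1})$. In both variants, we therefore have
$$x^i_n=A_nZ_i+O(M^{-1}).\tag{8}$$
We now suppose that $n<\bar n$, and we prove the four statements at step $n+1$.

**Expansion of the kernel.** On the ball of radius $R$,
$$k_\sigma(x,y)=1-\frac{|x|^2-2x^\top y+|y|^2}{2\sigma^2}+O(\sigma^{-4}).$$
Substituting in (2) gives
$$x^i_{n+1}=(I+\eta V_n)x^i_n+c_n+r^i_n,\qquad r^i_n=\tfrac\eta2|x^i_n|^2g_n+O(h\sigma^{-4})+e^i_n.$$
By (H4), $r^i_n=O(M^{-8})$. As $V_n=O(1)$, the matrix $A_{n+1}$ is invertible, with $A_{n+1}^{-1}=O(1)$. Thus, $z^i_{n+1}-z^i_n=A_{n+1}^{-1}r^i_n$ has norm at most $M^{-7}$. This gives (H3).

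**The mean force.** We have $c_n=O(M^{-4})$, so that $b_{n+1}=O(M^{-1})$. In the first variant, $g_{n+1}=0$. In the second one, we use $x^i_{n+1}-x^i_n=-hg_n+O(M^{-5})$. Taylor's formula gives
$$g_{n+1}=(I-h\hat H_n)g_n+O(M^{-5}).$$
As $\mu I\preceq\hat H_n\preceq h^{-1}I$, we obtain
$$|g_{n+1}|\le M^{-3}-\mu M^{-4}+\Pi M^{-5}\le M^{-3}.$$
This gives (H4).

**The covariance.** By (8), Lemma B.1 and Lemma A.1(1), we have $V_n=-\Gamma_n\Sigma_n+O(M^{-1})$. Hence,
$$\Sigma_{n+1}=\Sigma_n-\eta(\Gamma_n\Sigma_n^2+\Sigma_n^2\Gamma_n)+O(\eta/M).$$
On the segment from $\Sigma_n$ to $\Sigma_{n+1}$, the eigenvalues stay in $[1/\Pi,\Pi]$. The second derivatives of $\operatorname{tr}\Sigma^{-1}$ and $G_{\theta_n}$ are thus $O(1)$ there, and
$$\begin{aligned}
\operatorname{tr}\Sigma_{n+1}&=\operatorname{tr}\Sigma_n-2\eta\operatorname{tr}(\Gamma_n\Sigma_n^2)+O(\eta/M),\\
\operatorname{tr}\Sigma_{n+1}^{-1}&=\operatorname{tr}\Sigma_n^{-1}+2\eta\operatorname{tr}\Gamma_n+O(\eta/M),\\
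G_{\theta_n}(\Sigma_{n+1})&=G_{\theta_n}(\Sigma_n)-\eta\|\Gamma_n\Sigma_n\|_F^2+O(\eta/M).
\end{aligned}$$

Consider either of the two quantities bounded in the definition of $\mathcal K_{\theta_n}$. If it is below half of its bound, it changes by $O(\eta)$ and stays below the bound. Otherwise, it decreases, by Lemma A.2(1) or (2). As $\theta_{n+1}\le\theta_n$, this gives (H1).

We have $\theta_n-\theta_{n+1}\le s^2M^{-6}=O(\eta/M)$. Thus, $G_{\theta_{n+1}}-G_{\theta_n}=O(\eta/M)$ on $\mathcal K_\theta$, which contains $\Sigma_{n+1}$ and both minimizers. By Lemma A.2(5),
$$D_{n+1}\le(1-\eta/\Pi)D_n+\Pi\eta/M\le(1-\eta M^{-1/10})D_n+\eta M^{-9/10}.$$
This gives (H2), and completes the induction.

**Conclusion.** The bound $|x^i_n|\le R$ is the first item of the theorem. For $g\in\{f,\psi\}$, we apply (8), Lemma B.1 and (7) at $n=\bar n$. As the matrix square root is $\Pi$-Lipschitz on $\mathcal K_\theta$,
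$$\big|\operatorname{avg}g(x^i_{\bar n})-\langle g\rangle_0(\Sigma(\theta))\big|\le\Pi M^{-2/5}\le M^{-1/4}.$$
This is the third item. The second one follows from Lemma A.2(4) and $M^{-1/4}\le\theta/2$. ∎

## C Application to double-well energies

We use the case $p=4$ of the hardness theorem of [8].

**Theorem C.1** (Guruswami, Raghavendra, Saket and Wu). *For a symmetric matrix $J$ with zero diagonal, let $\mathrm{Opt}(J)=\max\{x^\top Jx:\sum_ix_i^4\le1\}$. It is NP-hard to approximate $\mathrm{Opt}(J)$ within any fixed factor smaller than $\sqrt3$.*

*Proof of Theorem 3.3.* **The ratio.** Let $\zeta$ be the first coordinate of $Z$. Two integrations by parts give
$$\gamma:=\mathbb E\zeta^4=3\int q_2=\frac{3(d+2)}{d+4}\in[9/5,3).$$
By rotation invariance, $\mathbb E(a^\top\Sigma^{1/2}Z)^4=\gamma(a^\top\Sigma a)^2$. Thus,
$$F(\Sigma)=P(\gamma\Sigma)/\gamma.\tag{9}$$
As $\min P\le f^*\le0$, Theorem 3.2 gives
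$$f(\hat x)\le f^*/\gamma+d\theta\le f^*/3+d\theta.$$
This proves (1).

**Optimality.** Let $f\in\mathcal C$. It has conditioning $6d$. Choose $i,j$ with $|J_{ij}|=1$. The point with $x_i=1$, $x_j=J_{ij}$ and all other coordinates zero shows that $f^*\le-1/2$. Hence,
$$\frac{f^*}\gamma=\frac{f^*}3+\frac{2f^*}{3(d+2)}\le\frac{f^*}3-\frac1{3(d+2)}.$$
The choice of $\theta$ gives $f(\hat x)\le f^*/3$.

Minimizing $f$ along each ray gives $f^*=-\mathrm{Opt}(J)^2/4$. If $f(x)\le\rho f^*$, then $2\sqrt{-f(x)}$ lies between $\sqrt\rho\,\mathrm{Opt}(J)$ and $\mathrm{Opt}(J)$. For $\rho>1/3$, this is an approximation within a factor smaller than $\sqrt3$. Every nonzero instance of Theorem C.1 can be rescaled so that $\max|J_{ij}|=1$. This proves (2).

**Tight instances.** By (3), $\min P=f^*$. By (9) and Lemma A.2(4), $P(\gamma\Sigma(\theta))-f^*\le3d\theta/2\le1$. Using (3) again,
$$\|\Sigma(\theta)-x^*x^{*\top}/\gamma\|\le(Ld\theta)^{1/2}.$$
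Recall that $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ for $S,S'\succeq0$. Thus, for every $1$-Lipschitz function $\psi$,
$$\mathbb E\psi(\Sigma(\theta)^{1/2}Z)\ge\mathbb E\psi(\zeta x^*/\sqrt\gamma)-\sqrt d\,(Ld\theta)^{1/4}.$$

By (5), $|x^*|\le4L$. On the ball of radius $5L$, we have $\|\nabla^2f\|\le14L^3$. Let $r=\varepsilon/(3L^2)$. Then, $f(x)\le f^*+\varepsilon$ whenever $|x-x^*|\le r$. We take $\psi(x)=\max(0,r-|x-x^*|)$.

The density of $\zeta$ is proportional to $(1-t^2/(d+2))^{(d-1)/2}$. Its maximum is at least $1/\sqrt{12}$, because $\zeta$ has variance one. On $[0,\sqrt\gamma]$, it is therefore at least $e^{-3/2}/\sqrt{12}\ge1/16$. Thus, the event $\zeta/\sqrt\gamma\in[1-r/(8L),1]$ has probability at least $r/(128L)$. On this event, $\psi(\zeta x^*/\sqrt\gamma)\ge r/2$. Theorem 3.2 gives
$$\operatorname{avg}\psi(x^i_{\bar n})\ge\frac{r^2}{256L}-\sqrt d\,(Ld\theta)^{1/4}-\theta.$$
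This is positive if $C'$ is large enough. Some particle is then within distance $r$ of $x^*$, which proves (3). ∎

## D The lower bound for annealing

### D.1 Strategy of the proof

One coordinate leads to the global minimum. It is coupled to many double wells, and it is held near zero as long as their mean square is close to one or larger. A well-chosen schedule can lower the mean square of a given well. We therefore give the wells many different energy scales. At each time, only a bounded number of scales can be affected, whatever the schedule.

Fix $\delta\in(0,1/21)$, and let $\alpha=3(1-7\delta)\ge2$. We take $\delta$ so small that $(1+2\delta)/\alpha^2<1/9+\varepsilon$. In this section, the constants $c,C>0$ depend only on $\delta$.

### D.2 A single well

Let $b(y)=(1-\delta)y-y^3$. For a weight $w>0$, consider the diffusion reflected at zero
$$dy_t=b(y_t)\,dt+d\mathcal N_t+d\Lambda_t,\qquad\mathcal N_t=\int_0^t\sqrt{2\theta(r)/w}\,d\tilde B_r,\qquad y_0=|\xi|/4.\tag{10}$$
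Here, $\xi$ is a standard Gaussian variable independent of the Brownian motion $\tilde B$. The process $\Lambda$ is nondecreasing, and grows only when $y=0$.

**Lemma D.1.** *There are $\tau>0$ and integers $p\ge1$, $\omega\ge2$, depending only on $\delta$, with the following property. For every bounded measurable schedule and every $t\ge\tau$,*
$$\mathbb P(y_t^2\ge1-2\delta)\ge1-2\delta$$
*for all but at most $p$ of the weights $w\in\{1,\omega^{-1},\omega^{-2},\dots\}$.*

*Proof.* Let $Q(r,t)=(2/w)\int_r^t\theta$ be the variance of $\mathcal N_t-\mathcal N_r$. Let $\ell=\delta^2/49$.

**Mass near zero.** As $\mathbb P(y_0\le x)\le4x$, we can choose $y'_0\le y_0$, a function of $y_0$, that is uniform on $[0,1/4]$. Let $y'$ be driven by $\mathcal N$, without drift, and reflected at $0$ and $1/4$. Its law stays uniform. When $y'>y$, we have $b(y)\ge0$, and $y'$ receives no upward reflection. Thus, $y'-y$ cannot increase there, and $y'\le y$ at all times. Hence,
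$$\mathbb P(y_r<\delta/4)\le\delta\qquad\text{for every }r\ge0.\tag{11}$$

**Strong noise.** We claim that, for $r\ge\ell$,
$$Q(r-\ell,r)\ge1/\ell\quad\Longrightarrow\quad\mathbb P(y_r<1)\le\delta.\tag{12}$$
Choose $r_0\in[r-\ell,r]$ with $Q(r_0,r)=1/\ell-1$. For $z\in[r_0,r]$, let
$$q(z)=1+Q(z,r),\qquad\varphi(z,y)=q(z)^{-1/2}e^{-y^2/2q(z)}.$$
Then, $\partial_z\varphi+(\theta/w)\partial_y^2\varphi=0$ for almost every $z$, and $\partial_y\varphi(z,0)=0$. Moreover,
$$b(y)\,\partial_y\varphi\le y^4q^{-3/2}e^{-y^2/2q}\le3\sqrt q\le3\ell^{-1/2}.$$
As $\varphi(r_0,\cdot)\le\sqrt\ell$, Itô's formula gives $\mathbb Ee^{-y_r^2/2}\le4\sqrt\ell$. Thus, $\mathbb P(y_r<1)\le7\sqrt\ell=\delta$.

**Weak noise.** Let $\Phi_t$ be the flow of $\dot y=b(y)$. Let $y_-=\sqrt{1-2\delta}$ and $y_+=\sqrt{1-3\delta/2}$. Every positive solution of this equation converges monotonically to $\sqrt{1-\delta}$. We choose $p$ such that $\tau=p\ell$ satisfies $\Phi_\tau(\delta/4)\ge y_+$. We also have $\Phi_t(1)\ge y_+$ for every $t\ge0$. Let
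$$\nu=\frac{y_+-y_-}{1+e^{2\tau}},\qquad q_*=\delta\nu^2.$$

Suppose that $0\le t-r\le\tau$ and $Q(r,t)\le q_*$. By Doob's inequality, $\sup_{z\in[r,t]}|\mathcal N_z-\mathcal N_r|\le\nu$ with probability at least $1-\delta$. On this event, we claim that, for every $x\ge0$,
$$y_r\ge x\quad\Longrightarrow\quad y_t\ge\Phi_{t-r}(x)-(y_+-y_-).\tag{13}$$
Indeed, let $\Delta_z=\Phi_{z-r}(x)-y_z+\mathcal N_z-\mathcal N_r$. It has finite variation, and $\Delta_r\le0$. When $\Delta_z\ge\nu$, we have $0\le\Phi_{z-r}(x)-y_z\le2\Delta_z$. As $b'\le1$, this gives $d\Delta_z\le2\Delta_z\,dz$. Hence, $\Delta_t\le\nu e^{2\tau}$, which proves (13).

**Separation of the scales.** Choose an integer $\omega\ge1+1/(\ell q_*)$. Fix $t\ge\tau$, and let $Q_i=Q(t-i\ell,t)$ for $0\le i\le p$. Call $w$ *exceptional* if some $Q_i$ lies in $(q_*,q_*+1/\ell)$. Each $Q_i$ is proportional to $1/w$. Thus, each $i\ge1$ makes at most one weight exceptional.

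Suppose that $w$ is not exceptional. If $Q_p\le q_*$, we apply (11) and (13) with $r=t-\tau$ and $x=\delta/4$. Otherwise, there is an index $i$ with $Q_{i-1}\le q_*$ and $Q_i\ge q_*+1/\ell$. We then apply (12) and (13) with $r=t-(i-1)\ell$ and $x=1$. In both cases, $\mathbb P(y_t<y_-)\le2\delta$. ∎

### D.3 The instance

Let $K=\lceil p/\delta\rceil$, and let $n\ge1$ be an integer. For $0\le k<K$, take $n\omega^k$ coordinates $x_j$ with weight $w_j=\omega^{-k}$. Add one more coordinate $x_0$. Sums over $j$ exclude $j=0$. Each scale has total weight $n$, and $W=\sum_jw_j=Kn$ satisfies $cd\le W\le d$. Let
$$u_j=x_j/\sqrt{w_j},\qquad v=x_0/\sqrt W,$$
$$f(x)=\sum_jw_j\Big(\frac{(u_j+v)^4+(u_j-v)^4}8-\frac{u_j^2}2-\frac{\alpha v^2}2\Big).$$
This is a double-well energy, with $J=\operatorname{diag}(\alpha,1,\dots,1)$.

**Lemma D.2.** *The energy $f$ is $(Cd)$-tight, and $f^*=-\alpha^2W/4$.*

*Proof.* The quartic form is $\sum_k(a_k^\top x)^4=\sum_jw_j(u_j^4+6u_j^2v^2+v^4)$. As $\sum_jw_j(u_j^2+v^2)=|x|^2$, it lies between $|x|^4/W$ and $2\omega^K|x|^4$. Thus, $f$ has conditioning $Cd$.

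Expanding the relaxation gives
$$P(S)+\frac{\alpha^2W}4=\frac14\sum_jw_j\Big(\frac{S_{jj}}{w_j}+\frac{S_{00}}W-\alpha\Big)^2+\frac1W\sum_jS_{0j}^2+\frac{\alpha-1}2\sum_jS_{jj}.$$
For $S\succeq0$, the three terms are nonnegative. They vanish at $S=x^*x^{*\top}$, where $x^*=(\sqrt{\alpha W},0,\dots,0)$. This gives the value of $f^*$.

Let $E=P(S)-f^*\le1$. The identity above and the Cauchy–Schwarz inequality give
$$\sum_jS_{jj}\le2E,\qquad\sum_jS_{0j}^2\le WE,\qquad(\operatorname{tr}S-\alpha W)^2\le4WE.$$
The Frobenius norm of a positive semidefinite block is at most its trace. Hence, $\|S-x^*x^{*\top}\|_F^2\le22WE$. ∎

### D.4 Proof of Theorem 4.1

**The equations.** Let $m(r)=W^{-1}\sum_jw_ju_j(r)^2$. In the new coordinates, (4) reads
$$du_j=\big((1-3v^2)u_j-u_j^3\big)\,dr+\sqrt{2\theta/w_j}\,dB_j,$$
$$dv=-(v^2+3m-\alpha)v\,dr+d\mathcal N^0,\qquad d\mathcal N^0=\sqrt{2\theta/W}\,dB_0.$$
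Let $t_*$ be the first time at which $3v^2\ge\delta$. Before $t_*$, the inequality $u^4/4-u^2/2\ge-1/4$ gives
$$f(X_r)\ge-\frac{(1+2\delta)W}4=\frac{1+2\delta}{\alpha^2}f^*>\Big(\frac19+\varepsilon\Big)f^*.$$
It therefore suffices to bound $\mathbb P(t_*\le t)$.

**The initial point.** Write $X_0=|X_0|\,\xi/|\xi|$, where $\xi$ is a standard Gaussian vector independent of $|X_0|$ and $B$. With probability at least $1-Ce^{-cd}$, we have $|X_0|\ge\sqrt d/2$ and $\sqrt d/2\le|\xi|\le2\sqrt d$. On this event,
$$|u_j(0)|\ge|\xi_j|/4\quad\text{for every }j,\qquad|v(0)|\le2\sqrt{\Theta/W}\,|\xi_0|.\tag{14}$$

**Comparison with independent wells.** Let $\tilde B_j=\int\operatorname{sgn}(u_j)\,dB_j$, with $\operatorname{sgn}(0)=-1$. By Lévy's characterization, these are independent Brownian motions, independent of $\xi$. Let $y_j$ solve (10) with $w_j$, $\tilde B_j$ and $\xi_j$. The processes $y_j$ are independent.

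By Tanaka's formula, $y_j-|u_j|$ has finite variation. Before $t_*$, and where this difference is positive, $y_j$ is not reflected, so that
$$d(y_j-|u_j|)\le\big(b(y_j)-b(|u_j|)\big)\,dr\le(y_j-|u_j|)\,dr.$$
On the event (14), Grönwall's inequality gives $y_j\le|u_j|$ up to $t_*$. Thus, $m\ge\underline m$ up to $t_*$, where
$$\underline m(r)=(1-2\delta)\sum_j\frac{w_j}W\,\mathbf 1\{y_j(r)^2\ge1-2\delta\}.$$

**The restoring force.** By Lemma D.1, $\mathbb E\,\underline m(r)\ge(1-2\delta)^2(1-\delta)\ge1-5\delta$ for $r\ge\tau$. As $\sum_j(w_j/W)^2\le1/W$, Hoeffding's inequality gives, for every integer $i\ge\tau$,
$$\mathbb P\Big(\int_i^{i+1}\underline m(r)\,dr<1-6\delta\Big)\le e^{-2\delta^2W}.$$
We exclude these events for all $i\le t$. Let $\lambda=3\underline m-\alpha$. Then, $|\lambda|\le3$, and the integral of $\lambda$ over each of these unit intervals is at least $3\delta$. Hence,
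$$\int_z^r\lambda\ge3\delta(r-z)-4(\tau+3)\qquad\text{for }0\le z\le r\le t.\tag{15}$$

**The distinguished coordinate.** Let $\nu'>0$ be a constant, chosen below. Suppose that $|v(0)|\le\nu'$, and that $\mathcal N^0$ has oscillation at most $\nu'$ on each interval $[i,i+1]$ with $i\le t$ an integer. By (14) and Gaussian tail bounds, this excludes an event of probability at most $C(1+t)e^{-cW/\Theta}$.

Let $r\le\min(t,t_*)$, with $v(r)>0$. The case $v(r)<0$ is symmetric. Let $r_0$ be the last zero of $v$ before $r$, or $r_0=0$ if there is none. On $[r_0,r]$, we have $dv\le-\lambda v\,dz+d\mathcal N^0$. Let $\chi(z)=\exp(-\int_z^r\lambda)$. A pathwise integration by parts gives
$$v(r)\le\chi(r_0)\big(v(r_0)+\mathcal N^0_r-\mathcal N^0_{r_0}\big)+\int_{r_0}^r\lambda(z)\chi(z)\,(\mathcal N^0_r-\mathcal N^0_z)\,dz.$$
By (15), $\chi(z)\le Ce^{-3\delta(r-z)}$. We also have $|v(r_0)|\le\nu'$ and $|\mathcal N^0_r-\mathcal N^0_z|\le\nu'(r-z+2)$. Thus, $|v(r)|\le C_1\nu'$, where $C_1$ depends on $\delta$ but not on $\nu'$.

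We choose $\nu'$ such that $3C_1^2\nu'^2<\delta$. By continuity of $v$, we obtain $t_*>t$. As $W\ge cd$, the excluded events have total probability at most $C(1+t)e^{-cd/\Theta}$. Together with Lemma D.2, this proves the theorem. ∎
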